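# What Survives the Mallows Filter: Majorities, Frequency Matrices, and Single-Peakedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that preferences are drawn from an arbitrary unknown distribution and that each is perturbed by Mallows noise with known dispersion $\phi$. We determine which features of the electorate can still be learned. The distribution of the relative order of any fixed number of candidates, and hence every majority margin, can be estimated from a number of votes that is polynomial in $1/(1-\phi)$ and the inverse accuracy, and independent of the number $m$ of candidates. More generally, we characterize the sample complexity of every statistic of the positions of a fixed number of candidates, at every noise level. Up to polynomial factors and constants in the exponent, it is exponential in a local approximate degree. For example, under normalized Mallows noise a Condorcet winner with a constant margin is found from polynomially many votes, whereas a Plurality score needs $\exp(\Theta(\sqrt m))$ votes and a middle entry of the frequency matrix needs $\exp(\Theta(m))$. Finally, for single-peaked electorates we recover an axis, the frequency matrix, and the dispersion itself in polynomial time.

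## 1 Introduction

A classic view of voting treats ballots as noisy copies of one correct ranking (Young, 1988). Under the noise model of Mallows (1957), this ranking can be recovered efficiently (Braverman and Mossel, 2009; Caragiannis, Procaccia, and Shah, 2016). Yet voters also disagree with each other. A model that captures both effects first draws a *latent* vote from a distribution $\mathcal D$ and then applies Mallows noise to it.

Boehmer, Bredereck, Elkind, Faliszewski, and Szufa (2022) use this *Mallows filter* in their study of frequency matrices, which record how often each candidate takes each position. They observe that the filter multiplies the frequency matrix of $\mathcal D$ by that of the Mallows model, and they fit filtered versions of two single-peaked distributions to real elections. One of their elections is matched equally well by an almost uniform Mallows model and by filtered single-peaked ones. This raises a basic question: what do filtered votes tell us about the electorate behind them?

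The noisy votes cannot be taken at face value. Suppose that 60% of the voters rank $a$ immediately above $b$, while the others rank $b$ first and $a$ last. For $\phi=0.9$ and many candidates, only about 32% of the noisy votes prefer $a$ to $b$.

In principle $\mathcal D$ is identifiable, by a determinant formula of Zagier (1992), and exponentially many samples suffice (Chierichetti et al., 2015). Efficient algorithms are known when $\mathcal D$ is supported on few votes (Awasthi et al., 2014; Liu and Moitra, 2018; Mao and Wu, 2022), with exponents that grow with the size of the support. These results do not cover even single-peaked distributions, whose support can have $2^{m-1}$ votes. The work closest to ours is that of De, O'Donnell, and Servedio (2018). They estimate latent marginals under noise that is invariant under conjugation, and leave the standard Mallows model open. Flanigan, Halpern, and Psomas (2022) also perturb arbitrary profiles by Mallows noise, but they study the perturbed election rather than the latent one.

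**Our Contribution.** We give three results. The first two place no restriction on $\mathcal D$, and all three hold for every $\phi\in(0,1)$.

First, relative orders survive the filter. Any statistic of the relative order of $\ell$ candidates can be estimated within $\varepsilon$ from $\big(\ell/(\varepsilon(1-\phi))\big)^{O(\ell)}$ votes (Theorem 4.1). The exponent must be linear in $\ell$.

Second, we characterize the cost of every statistic of the positions of $\ell$ candidates (Theorem 4.6). What matters is the degree needed to approximate the statistic by polynomials on windows of about $1/(1-\phi)$ positions, separately for each relative order. For a fixed normalized dispersion, which is the parameterization used by Boehmer et al., and for constant accuracy, this gives:

| Latent quantity | Number of noisy votes |
|---|---|
| Majority margins, normalized Borda scores | $\mathrm{poly}(m)$ |
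| Plurality score, Veto score | $\exp\big(\Theta(\sqrt m)\big)$ |
| $k$-Approval score | $\exp\big(\Theta(\sqrt{k(m-k)})\big)$ |
| Entry in row $i$ of the frequency matrix | $\exp\big(\Theta(\sqrt{i(m+1-i)})\big)$ |

The lower bounds hold for all estimators, including those that inspect complete votes.

Third, hidden single-peakedness can be tested in polynomial time. If it is present, then an axis, the latent frequency matrix, and $\phi$ can all be recovered efficiently (Theorem 5.1).

The main idea behind the upper bounds is to measure signed distributions by the quadratic form of the Mallows matrix. In this norm, restricting to the latent votes that prefer $a$ to $b$ costs only a factor of $(1-\phi^2)^{-1/2}$, however badly conditioned the matrix is. The lower bounds follow the moment-matching method from functional estimation (see, e.g., Wu and Yang, 2016). The proofs of two approximation lemmas are in the appendix.

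## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. For $\phi\in(0,1)$ we put
$$[t]_\phi=\frac{1-\phi^t}{1-\phi},\qquad [t]_\phi!=\prod_{j=1}^t[j]_\phi,\qquad (\phi)_t=\prod_{j=1}^t(1-\phi^j).$$
Throughout, $\varepsilon\in(0,1/2)$.

**Votes and the Mallows Filter.** A vote is a total order over a set of $m$ candidates, and $\mathrm{pos}_v(c)$ is the position of candidate $c$ in vote $v$. The swap distance $\kappa(u,v)$ counts the pairs that $u$ and $v$ order differently. Mallows noise turns $u$ into $v$ with probability $\phi^{\kappa(u,v)}/[m]_\phi!$. A *noisy vote* is obtained by drawing $u$ from $\mathcal D$ and applying this noise. Unless stated otherwise, $\phi$ is known. We use three parameters:
$$L=\Big\lceil \frac1{1-\phi}\Big\rceil,\qquad W=\min(L,m),\qquad \Lambda=\frac{2L}{W}.$$
Note that $L\ge2$ and $2\le\Lambda\le L^2$.

In the *normalized* model, $\phi$ is chosen so that the expected swap distance is a fixed fraction in $(0,1)$ of its value under uniform noise. Then $m(1-\phi)$ tends to a positive constant (Boehmer, Faliszewski, and Kraiczy, 2023, Theorem 3.1). Hence $L$ and $W$ are $\Theta(m)$, and $\Lambda=\Theta(1)$.

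**Standard Properties.** We use the following facts about Mallows noise.

1. **(M1)** The vote $v$ can be generated from the top. If $t$ candidates remain, then the $j$-th of them according to $u$ comes next with probability $\phi^{j-1}/[t]_\phi$.
2. **(M2)** For every candidate $c$ and integer $t\geq 1$, we have $\mathbb P[|\mathrm{pos}_v(c)-\mathrm{pos}_u(c)|\ge t]\le2\phi^t$. Indeed, the displacement is the number of candidates that overtake $c$ minus the number that $c$ overtakes, and each of these is a truncated geometric variable.
3. **(M3)** Partition the positions into intervals. Given $u$ and the set of candidates that occupies each interval in $v$, the orders within the intervals are independent Mallows votes centered at the restrictions of $u$.
4. **(M4)** For such a partition, $v$ can also be generated by applying independent Mallows noise within each interval of $u$ and then interleaving the intervals. The interleaving is independent of $u$ and of the first step.

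The last two facts hold because the inversions of a permutation split into those within the intervals and those of the interleaving.

**Statistics.** Fix $\ell$ *tracked* candidates $a_1,\dots,a_\ell$. Their positions in a vote form a vector in
$$\mathcal X=\{x\in[m]^\ell : x_1,\dots,x_\ell\text{ are distinct}\}.$$
For each order $\sigma$ of the tracked candidates, the *chamber* $\mathcal X^\sigma$ consists of the vectors that induce $\sigma$, and $\mathbf 1_\sigma$ is its indicator.

A *statistic of order $\ell$* is a function $h\colon\mathcal X\to[0,1]$. We write $h(\mathcal D)$ for its expectation on a latent vote. Its *sample complexity* $N(h,\varepsilon)$ is the least positive number of independent noisy votes from which some estimator finds $h(\mathcal D)$ within $\varepsilon$ with probability at least $2/3$, for every $\mathcal D$.

If $|h(\mathcal D_+)-h(\mathcal D_-)|>2\varepsilon$ and the corresponding noisy votes are at total variation distance $\eta$, then $N(h,\varepsilon)\ge1/(3\eta)$.

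**Single-Peakedness.** A vote is single-peaked with respect to an axis $\lhd$ if, for each $t$, its top $t$ candidates form an interval of $\lhd$. Equivalently, there is no triple $a\lhd b\lhd c$ in which $b$ is ranked below both $a$ and $c$. A distribution is single-peaked if one axis works for its whole support.

## 3 Higher-Order Frequency Matrices of the Mallows Model

### 3.1 Setup and Interpretation

For $x,y\in\mathcal X$, let $K(x,y)$ be the probability that the noise moves the tracked candidates from positions $x$ to positions $y$. This does not depend on the order of the other candidates. We call $K$ the *frequency matrix of order $\ell$*. For $\ell=1$ it is the Mallows frequency matrix of Boehmer et al. (2022).

The matrix $(\phi^{\kappa(u,v)})_{u,v}$ is a product of kernels, one for each pair of candidates (Jiao and Vert, 2015). We use this to show that the chambers are well separated.

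**Lemma 3.1.** *The matrix $K$ is symmetric and positive definite. For every $f\colon\mathcal X\to\mathbb C$ and every $\sigma$, the restriction $f_\sigma=\mathbf 1_\sigma f$ satisfies*
$$f_\sigma^*Kf_\sigma\le L^{\ell-1}f^*Kf.$$

*Proof.* Let $V(u,v)=\phi^{\kappa(u,v)}$. Encoding votes by their pairwise comparisons makes $V$ a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\phi\\ \phi&1\end{smallmatrix}\right)$. So $V$ is positive definite.

Fix candidates $a,b$, and let $\chi$ be the indicator of $a\succ b$. The matrix
$$\begin{pmatrix}1&\phi\\ \phi&1\end{pmatrix}-(1-\phi^2)\begin{pmatrix}1&0\\0&0\end{pmatrix}=\begin{pmatrix}\phi^2&\phi\\ \phi&1\end{pmatrix}$$
is positive semidefinite. Substituting it for the tensor factor of the pair $\{a,b\}$ shows that every function $F$ on votes satisfies
$$(1-\phi^2)\,(\chi F)^*V(\chi F)\le F^*VF. \tag{1}$$

The sum of $V(u,v)$ over all $u$ with tracked positions $x$ and all $v$ with tracked positions $y$ equals $(m-\ell)!\,[m]_\phi!\,K(x,y)$. Thus $K$ is symmetric and positive definite. To obtain the inequality, regard $f$ as a function on votes, apply (1) to the $\ell-1$ consecutive pairs of $\sigma$, and use $1-\phi^2\ge1/L$. ∎

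For a positive definite matrix $K$, we define the norm
$$\|w\|_K^2=w^*K^{-1}w=\max_{f\ne0}\frac{|w^*f|^2}{f^*Kf}.$$
We will see in Section 4 that functions of small norm are easy to estimate.

### 3.2 A Formula Within a Chamber

By symmetry, it suffices to consider the chamber $x_1<\dots<x_\ell$. Put $M=m-\ell$. Define
$$p(g,j)=\phi^{g-j}\frac{(\phi)_g}{(\phi)_{g-j}}\quad\text{for }0\le j\le g,$$
and $p(g,j)=0$ otherwise. For $n\in\mathbb Z_{\ge0}^\ell$ with $|n|=n_1+\dots+n_\ell\le M$, let
$$P_n(x)=\prod_{r=1}^\ell p(x_r-r-n_1-\dots-n_{r-1},\,n_r),\qquad
\omega_n=\frac{(\phi)_{M-|n|}}{(\phi)_m}\prod_{r=1}^\ell(1-\phi^{n_r+1}).$$
The numbers $\tilde p(g,j)=p(g,j)/(\phi)_j$ are Gaussian binomial coefficients multiplied by $\phi^{g-j}$, so Pascal's rule gives
$$\tilde p(g+1,j)=\tilde p(g,j-1)+\phi^{j+1}\tilde p(g,j). \tag{2}$$

**Proposition 3.2.** *For $x,y$ in this chamber, $K(x,y)=\sum_n\omega_nP_n(x)P_n(y)$.*

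The proof uses the bilinear form of Bożejko and Speicher (1991) and twisted commutators, a standard device from quantum groups (Lusztig, 1993).

*Proof.* Identify a position vector with a word of length $m$ that has $a_r$ in position $x_r$ and a blank $\bullet$ in every other position. For two words of equal length, let
$$\langle x,y\rangle=\sum_\pi\phi^{\mathrm{inv}(\pi)},$$
where $\pi$ ranges over the permutations of positions that turn $x$ into $y$. Words of different lengths are orthogonal, and we extend the form bilinearly. It is symmetric, and $K(x,y)=\langle x,y\rangle/[m]_\phi!$.

For a letter $c$, let $\partial_cx$ be the sum of the words obtained by deleting one occurrence of $c$ from $x$. Each is weighted by $\phi^t$, where $t$ is the number of letters after that occurrence. Then
$$\langle x,yc\rangle=\langle\partial_cx,y\rangle,\qquad
\partial_c(xy)=x\,\partial_cy+\phi^{|y|}(\partial_cx)\,y. \tag{3}$$
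For a tracked letter $a$, define
$$a^{(0)}=a,\qquad a^{(j+1)}=\bullet\, a^{(j)}-\phi^{j+1}a^{(j)}\bullet.$$
Induction using (3) gives
$$\partial_\bullet a^{(j)}=0,\qquad \partial_aa^{(j)}=\frac{(\phi)_{j+1}}{1-\phi}\,\bullet^j.$$
Induction using (2) gives $\bullet^ga=\sum_j\tilde p(g,j)\,a^{(j)}\bullet^{g-j}$. Applying this identity to $a_1,\dots,a_\ell$ in turn, we get
$$x=\sum_nP_n(x)E_n,\qquad\text{where}\quad E_n=\frac{a_1^{(n_1)}\cdots a_\ell^{(n_\ell)}\bullet^{M-|n|}}{\prod_r(\phi)_{n_r}}. \tag{4}$$

It remains to compute the inner products of the $E_n$. Let $\xi,\xi'$ be homogeneous elements annihilated by $\partial_\bullet$. Since $\partial_\bullet(\xi\bullet^j)=[j]_\phi\,\xi\bullet^{j-1}$, equation (3) and symmetry give
$$\langle\xi\bullet^j,\xi'\bullet^{j'}\rangle=\mathbf 1_{j=j'}\,[j]_\phi!\,\langle\xi,\xi'\rangle.$$
Suppose also that $\xi$ and $\xi'$ do not contain $a$. The element $\xi a^{(j)}$ is annihilated by $\partial_\bullet$, so it is orthogonal to all words that end with a blank. Modulo such words, $a^{(j')}$ equals $\bullet^{j'}a$. Therefore
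$$\langle\xi a^{(j)},\xi'a^{(j')}\rangle=\langle\xi\,\partial_aa^{(j)},\xi'\bullet^{j'}\rangle
=\mathbf 1_{j=j'}\,\frac{(\phi)_{j+1}}{1-\phi}\,[j]_\phi!\,\langle\xi,\xi'\rangle.$$
These two identities show that the $E_n$ are pairwise orthogonal and that
$$\langle E_n,E_n\rangle=[M-|n|]_\phi!\prod_r\frac{1-\phi^{n_r+1}}{(1-\phi)^{n_r+1}}=[m]_\phi!\,\omega_n.$$
Together with (4), this proves the claim. ∎

### 3.3 Waves Restricted to a Chamber

**Lemma 3.3.** *For every $\sigma$ and $\theta\in\mathbb R^\ell$, the function $w(x)=\mathbf 1_\sigma(x)\,e^{\mathrm i\theta\cdot x}$ satisfies*
$$\|w\|_K^2\le(mL^2)^\ell e^{\pi L\|\theta\|_1}.$$

*Proof.* Let $\beta_j(z)=\prod_{t=1}^j\frac{z-\phi^t}{1-\phi^t}$. Induction using (2) gives
$$z^g=\sum_jp(g,j)\beta_j(z).$$
For real $s$, we have $|e^{\mathrm is}-\phi^t|^2\le(1-\phi^t)^2+\phi^ts^2$. Since $\ln(1/\phi)\ge1/L$, we also have
$$\frac{\phi^t}{(1-\phi^t)^2}=\frac1{4\sinh^2(t\ln(1/\phi)/2)}\le\frac{L^2}{t^2}.$$
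Euler's product for $\sinh$ now yields
$$|\beta_j(e^{\mathrm is})|^2\le\prod_{t\ge1}\Big(1+\frac{s^2L^2}{t^2}\Big)\le e^{\pi L|s|}.$$

Expand the factors $e^{\mathrm i\theta_rx_r}$ for $r=1,\dots,\ell$ in turn. On the chamber this gives $w=\sum_n\alpha_nP_n$, with $|\alpha_n|=\prod_r|\beta_{n_r}(e^{\mathrm i\theta_r})|$. There are at most $m^\ell$ indices $n$, and $\omega_n\ge L^{-\ell}$. By the Cauchy–Schwarz inequality and Proposition 3.2,
$$|w^*f|^2\le\Big(\sum_n\frac{|\alpha_n|^2}{\omega_n}\Big)f_\sigma^*Kf_\sigma\le(mL)^\ell e^{\pi L\|\theta\|_1}f_\sigma^*Kf_\sigma.$$
Lemma 3.1 completes the proof. ∎

## 4 Learning Latent Statistics

### 4.1 Relative Orders

**Theorem 4.1.** *Let $h$ depend only on the relative order of $\ell$ candidates. For every $m$, $\phi$, and $\mathcal D$, one can estimate $h(\mathcal D)$ within $\varepsilon$, with probability at least $1-\delta$, from*
$$(\ell L/\varepsilon)^{O(\ell)}\log(2/\delta)$$
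*noisy votes. Given the positions of the tracked candidates in these votes, the same bound holds for the number of arithmetic operations. The hidden constant is absolute.*

In particular, $\mathrm{poly}(L/\varepsilon)\log m$ votes give all majority margins within $\varepsilon$. They therefore give all normalized Borda scores, the normalized Kemeny scores of all rankings, and any Condorcet winner whose margins exceed $\varepsilon$.

We first remove the dependence on $m$. Given an integer $R$, choose a residue modulo $R$ uniformly at random and cut the noisy vote $v$ after every position with that residue. This yields *blocks* of length at most $R$. Let $\bar v$ be the (unobserved) vote obtained by sorting each block according to the latent vote $u$.

**Lemma 4.2.** *For every candidate $a$, we have $\mathbb P[\mathrm{pos}_{\bar v}(a)\ne\mathrm{pos}_u(a)]\le16L^2/R$.*

*Proof.* The positions agree unless a cut separates $a$ from some $b$ such that $u$ and $v$ order $a,b$ differently. Suppose that such a pair is at distance $j$ in $u$ and at distance $j'$ in $v$. A cut separates it with probability at most $j'/R$.

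If $\Delta_a,\Delta_b$ are the absolute displacements of $a$ and $b$, then $j+j'\le\Delta_a+\Delta_b$. Hence
$$j'\le(\Delta_a-\lfloor j/2\rfloor)_++(\Delta_b-\lfloor j/2\rfloor)_+.$$
By (M2), the right-hand side has expectation at most $4L\phi^{\lfloor j/2\rfloor}$. For each $j$ there are at most two choices of $b$, and $\sum_{j\ge1}\phi^{\lfloor j/2\rfloor}\le2L$. A union bound finishes the proof. ∎

From now on, let $R=\lceil128\ell L^2/\varepsilon\rceil$. Given the cuts, a *cell* $S$ is a nonempty set of position vectors defined by prescribing a block for each tracked candidate. Let $K_S$ be the tensor product of the frequency matrices of the occupied blocks, each taken with its own tracked candidates.

The intersection of $S$ with a chamber is either empty or a product of chambers of the blocks. Our norm is multiplicative under tensor products, so Lemma 3.3 gives
$$\|\mathbf 1_\sigma e^{\mathrm i\theta\cdot x}\|_{K_S}^2\le(RL^2)^\ell e^{\pi L\|\theta\|_1}. \tag{5}$$
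The estimator applies Tikhonov regularization within each cell.

**Proposition 4.3.** *Let $H\ge1$. Suppose that on every cell $S$ there is a real function $w_S$ with $|w_S-h|\le5\varepsilon/8$ and $\|w_S\|_{K_S}^2\le H$. Then $O(H^2\varepsilon^{-4}\log(2/\delta))$ noisy votes suffice to estimate $h(\mathcal D)$ within $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Put $\mu=\varepsilon^2/(16H)$ and $g_S=(K_S+\mu I)^{-1}w_S$. Every eigenvalue $\lambda$ of $K_S$ satisfies $(\lambda+\mu)^2\ge4\lambda\mu$. Therefore
$$\|g_S\|_2\le\sqrt{\frac{H}{4\mu}}=\frac{2H}\varepsilon,\qquad \|K_Sg_S-w_S\|_2=\mu\|g_S\|_2\le\frac\varepsilon8.$$
For each noisy vote, draw fresh cuts, find the cell $S$ containing the observed position vector $y$, and record $g_S(y)$. Output the average of the recorded values.

Condition on $u$, the cuts, and the sets of candidates in the blocks. By (M3), the expectation of $g_S(y)$ is $(K_Sg_S)(\bar x)$, where $\bar x$ is the position vector in $\bar v$. This is within $3\varepsilon/4$ of $h(\bar x)$. By Lemma 4.2, $\bar x$ differs from the latent position vector with probability at most $\varepsilon/8$. So the bias is at most $7\varepsilon/8$. Since $|g_S|\le2H/\varepsilon$, Hoeffding's inequality bounds the sampling error by $\varepsilon/8$. ∎

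*Proof of Theorem 4.1.* Take $w_S=h$. By (5) with $\theta=0$ and the triangle inequality, we may use $H=(\ell!)^2(RL^2)^\ell$.

There are at most $(R+1)^{\ell+1}$ words of length at most $R$ in which no tracked letter repeats. The first identity in (3) computes all their inner products by dynamic programming, and so gives $K_S$. Finding $g_S$ then amounts to solving a linear system with at most $R^\ell$ unknowns. ∎

**Remark 4.4.** The exponent must be linear in $\ell$, by a construction of the kind used by Liu and Moitra (2018) and Mao and Wu (2022). Take $r=\lfloor\ell/2\rfloor$ disjoint adjacent pairs in a fixed vote, and swap either a random even subset or a random odd subset of them. By (M4), the two noisy distributions are at total variation distance at most $((1-\phi)/(1+\phi))^r$. Estimating the parity thus takes at least $(1-\phi)^{-r}/3$ votes.

### 4.2 A Characterization of the Sample Complexity

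For $y\in\mathcal X$, let $B(y)=\{x\in[m]^\ell:\|x-y\|_\infty\le L\}$. Each side of this box has between $W$ and $3W$ positions.

**Definition 4.5.** The *local degree* $\deg_\varepsilon(h)$ is the least $d\ge0$ with the following property. For every $\sigma$ and every $y\in\mathcal X^\sigma$, some real polynomial of total degree at most $d$ is within $\varepsilon$ of $h$ on $B(y)\cap\mathcal X^\sigma$.

Statistics of relative orders have local degree zero. By interpolation, $\deg_\varepsilon(h)\le3\ell W$ for every $h$.

**Theorem 4.6.** *For every $\ell$ there is a constant $\gamma>0$ such that for all $m\ge\ell$, $\phi\in(0,1)$, $\varepsilon\in(0,1/2)$, and all statistics $h$ of order $\ell$,*
$$L^{-\gamma}\,\Lambda^{\deg_\varepsilon(h)/\gamma}\;\le\;N(h,\varepsilon)\;\le\;(L/\varepsilon)^{\gamma}\,\Lambda^{\gamma\deg_{\varepsilon/2}(h)}.$$

In this subsection and in the appendix, hidden constants depend only on $\ell$. We need two lemmas, both proved in the appendix. The first glues local polynomials into a superposition of slow waves. The second says that, within a chamber, the noise detects little besides low-degree moments.

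**Lemma 4.7.** *Let $d=\deg_{\varepsilon/2}(h)$. On every cell $S$ there is a real function $w_S$ with $|w_S-h|\le5\varepsilon/8$ and $\|w_S\|_{K_S}^2\le(L/\varepsilon)^{O(1)}\Lambda^{O(d)}$.*

**Lemma 4.8.** *Let $L\ge3$. Let $K'$ be the frequency matrix of order $\ell'\le\ell$ for $m'$ candidates, where $W\le m'\le3\ell W$. For every integer $0\le d'\le3\ell W$, every $y$, and every chamber, the function $K'(\cdot,y)$ is within $L^{O(1)}\Lambda^{-\Omega(d')}$ of a polynomial of total degree at most $d'$ on that chamber.*

*Proof of Theorem 4.6.* The upper bound follows from Lemma 4.7 and Proposition 4.3.

For the lower bound, let $d=\deg_\varepsilon(h)$. If $d=0$ or $L=2$, then $d\le6\ell$, and the claim follows from $N\ge1$. Otherwise, there is a set $U=B(y_0)\cap\mathcal X^\sigma$ on which no polynomial of degree less than $d$ is within $\varepsilon$ of $h$. By linear programming duality, there is a real function $f$ supported on $U$ that is orthogonal to all such polynomials and satisfies
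$$\|f\|_1=1,\qquad\sum_xf(x)h(x)>\varepsilon.$$
Since $f$ sums to zero, $2\max(f,0)$ and $2\max(-f,0)$ are probability distributions. Define $\mathcal D_+$ and $\mathcal D_-$ by drawing the tracked positions from them and ordering the other candidates uniformly at random. Then $h(\mathcal D_+)-h(\mathcal D_-)>2\varepsilon$.

Given the tracked positions in a noisy vote, the other candidates are still ordered uniformly. So the two noisy distributions are at total variation distance exactly $\|Kf\|_1$, and it remains to bound this quantity.

Merge the overlapping sides of $B(y_0)$. This gives at most $\ell$ disjoint intervals, each of length between $W$ and $3\ell W$. Throughout $U$, each tracked candidate stays in a fixed interval. Let $K^\circ$ be the tensor product of the frequency matrices of these intervals. Treat the remaining positions as singleton intervals. By (M4), the noise applies $K^\circ$ and then a further stochastic map. Hence $\|Kf\|_1\le\|K^\circ f\|_1$.

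Fix $y$ and apply Lemma 4.8 to each factor of $K^\circ(\cdot,y)$, with $d'=\lfloor(d-1)/\ell\rfloor$. The factors lie in $[0,1]$, so we may assume that each error is at most $1$. On $U$, the product of the approximations is a polynomial of degree less than $d$ within $L^{O(1)}\Lambda^{-\Omega(d)}$ of $K^\circ(\cdot,y)$. As $f$ is orthogonal to it, this error also bounds $|(K^\circ f)(y)|$. Summing over the at most $(3\ell W)^\ell$ vectors $y$ gives
$$\|Kf\|_1\le L^{O(1)}\Lambda^{-\Omega(d)},$$
which proves the lower bound. ∎

### 4.3 Scoring Rules and Frequency Matrices

We use the following theorem of Paturi (1992), in its univariate form. Let $F\colon\{0,\dots,n\}\to\{0,1\}$ be nonconstant, and let $t$ be the maximum of $\min(j+1,n-j)$ over all $j$ with $F(j)\ne F(j+1)$. Then the least degree of a polynomial within $1/3$ of $F$ is $\Theta(\sqrt{nt})$. By standard error reduction, the same holds for every fixed error in $(0,1/2)$.

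**Corollary 4.9.** *Fix $\varepsilon\in(0,1/2)$ and let $m\ge2$. Up to factors polynomial in $L$, the sample complexity is*
$$\Lambda^{\Theta\left(\sqrt{W\min(k,\,m-k,\,W)}\right)}$$
*for the probability that a given candidate is in the latent top $k$, where $1\le k<m$, and*
$$\Lambda^{\Theta\left(\sqrt{W\min(i,\,m+1-i,\,W)}\right)}$$
*for an entry in row $i$ of the latent frequency matrix.*

*Proof.* Apply Paturi's theorem to $\mathbf 1_{x\le k}$ and to $\mathbf 1_{x=i}$ on the windows $B(y)$, which have $\Theta(W)$ positions. For every window, $t$ is at most a constant times the displayed minimum. The window centered at $k$, respectively $i$, attains this order. The claim now follows from Theorem 4.6. ∎

For the normalized model, this gives the exponential bounds in the table from the introduction.

**Remark 4.10.** The lower bound extends to winner determination. For $h=\mathbf 1_{x=1}$ and $\varepsilon=0.45$, the proof of Theorem 4.6 gives two electorates that rank $a$ first with probability above $0.9$ and below $0.1$, respectively. Both treat the other candidates symmetrically. Mix each of them with a fixed vote that ranks $b$ first, giving this vote weight $1/3$. The Plurality winners are then $a$ and $b$, respectively, each by a margin of at least $1/5$. In the normalized model, telling the two cases apart takes $\exp(\Omega(\sqrt m))$ noisy votes.

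## 5 Single-Peaked Electorates

We return to the question of whether noisy votes hide a single-peaked electorate. The next theorem covers the filtered Conitzer and Walsh distributions of Boehmer et al. (2022), as well as every other filtered single-peaked distribution. It also shows that this structure removes the barrier of Corollary 4.9.

**Theorem 5.1.** *Let $m\ge3$. Each of the following tasks can be solved with probability at least $9/10$, using $\mathrm{poly}(m,L,1/\varepsilon)$ noisy votes and arithmetic operations.*

1. *Given $\phi$, either report correctly that $\mathcal D$ is not single-peaked, or output an axis and a matrix. A latent vote is single-peaked with respect to this axis with probability at least $1-\varepsilon$, and the matrix is entrywise within $\varepsilon$ of the frequency matrix of $\mathcal D$.*
2. *Given that $\mathcal D$ is single-peaked, but without knowing $\phi$, output such an axis and matrix, and estimate $\phi$ within $\varepsilon$. Here $L$ stands for a known upper bound on $\lceil1/(1-\phi)\rceil$.*

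*Proof.* **Part 1.** Let $\tau=\varepsilon/(16m^3)$. By Theorem 4.1, we can estimate within $\tau$ all probabilities $\mathbb P[a\succ b]$ and all probabilities $\lambda(b;a,c)$ that a latent vote ranks $b$ below both $a$ and $c$. Call $(b;a,c)$ *heavy* if its estimate exceeds $\tau$.

We look for a tournament on the candidates such that, for every heavy $(b;a,c)$, we have $a\to b$ if and only if $c\to b$. This is a linear system over the field with two elements. (Fitzsimmons and Lackner, 2020, use such constraints for incomplete votes.) Heavy triples have positive probability, so if $\mathcal D$ is single-peaked, then its axis is a solution. If there is no solution, we report that $\mathcal D$ is not single-peaked.

Otherwise, take any solution. Among any three candidates, one is last with probability at least $1/3$. That triple is heavy, so the three candidates do not form a cycle. The tournament is therefore a linear order $c_1\lhd\dots\lhd c_m$. If $a\lhd b\lhd c$, then $(b;a,c)$ is not heavy, and so $\lambda(b;a,c)\le2\tau$. By a union bound, a latent vote violates this axis with probability at most $\varepsilon/8$.

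In a single-peaked vote, the candidates above $c_j$ form an interval of the axis adjacent to $c_j$. Hence, for $i\ge1$,
$$\mathbf 1[\mathrm{pos}(c_j)>i]=\mathbf 1[c_{j-i}\succ c_j]+\mathbf 1[c_{j+i}\succ c_j],$$
where terms with indices outside $[m]$ are zero. Our pairwise estimates thus give $\mathbb P[\mathrm{pos}(c_j)>i]$ within $\varepsilon/4+2\tau$. Taking differences gives the required matrix.

**Part 2.** We first estimate $\phi$. Let $T$ be the set that most often occupies the top three positions in a sample. It does so in at least a $1/m^3$ fraction of the votes. By (M3), the orders of $T$ in these votes are independent noisy votes from some single-peaked distribution on $T$.

For $b\in T$, let $(p_1,p_2,p_3)$ and $(\nu_1,\nu_2,\nu_3)$ be the latent and noisy distributions of the position of $b$ in this three-candidate election. By (M1) and symmetry,
$$[3]_\phi\,\nu=p_1(1,\phi,\phi^2)+p_2(\phi,1-\phi+\phi^2,\phi)+p_3(\phi^2,\phi,1).$$
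Define $F_b(z)=\nu_3-z(1+z)\nu_2+z^3\nu_1$. Substitution gives
$$[3]_\phi F_b(z)=p_1(\phi-z)(\phi-z^2)+p_2(1+z)(\phi-z)(1-\phi z)+p_3(1-\phi z)(1-\phi z^2).$$
So $F_b(z)\ge(\phi-z)^2/3$ for all $b$ and all $z\in[0,\phi]$. If $b$ is the middle member of $T$ on the axis, then $p_3=0$ and $F_b(\phi)=0$. Moreover, $|F_b'|\le3$ on $[0,1]$.

For a parameter $\eta\le1/2$, estimate all the $\nu_i$ within $\eta$. This takes $\mathrm{poly}(m,1/\eta)$ votes and gives each $F_b$ within $4\eta$ on $[0,1]$. Let $\hat z$ be the least nonnegative multiple of $\eta$ at which some estimated $F_b$ is at most $7\eta$. The largest multiple not exceeding $\phi$ qualifies. Thus $\hat z\le\phi$ and $(\phi-\hat z)^2\le33\eta$. The estimate $\hat\phi=\max(\hat z,\eta)$ satisfies
$$|\hat\phi-\phi|\le6\sqrt\eta,\qquad\lceil1/(1-\hat\phi)\rceil\le L.$$

Now run Part 1 on fresh votes, using $\hat\phi$. It needs at most $N_0=\mathrm{poly}(m,L,1/\varepsilon)$ votes, where $N_0$ does not depend on $\eta$. Coupling the steps of (M1) shows that replacing $\phi$ by $\hat\phi$ changes the distribution of a noisy vote by at most $m^3|\hat\phi-\phi|$ in total variation. Choose $\eta$ so that $6\sqrt\eta\le\varepsilon/(30m^3N_0)$. The substitution then adds at most $1/30$ to the failure probability, and the two estimation steps can each be made to fail with probability at most $1/30$. ∎

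## 6 Summary

We have characterized, at every noise level, which statistics of a bounded number of candidates can be learned through the Mallows filter. Relative orders can always be learned at polynomial cost. Positional information is as expensive as its local polynomial approximation, which under normalized noise separates majority margins and Borda scores from Plurality scores and frequency matrices. For single-peaked electorates, an axis, the frequency matrix, and the dispersion can all be learned efficiently.

We have not optimized the polynomial factors, and their best exponents are open even for a single majority margin. Our lower bounds concern individual entries of the frequency matrix. They do not settle the cost of estimating it to constant accuracy in the positionwise distance, which averages over the candidates and determines the location of an electorate on the map of elections. It would also be interesting to allow voters to have different, unknown dispersions.

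## A Missing Material From Section 4.2

We begin with two elementary facts.

**Lemma A.1.** *Let $Q$ be a polynomial of degree at most $q\ge1$ in each variable. Suppose that $|Q|\le1$ on a product of sets, each consisting of $q+1$ real nodes at pairwise distance at least $\rho/q$. Then for every complex $z$,*
$$|Q(z)|\le\prod_r(2eT_r/\rho)^q,$$
*where $T_r$ is the largest distance from $z_r$ to a node of the $r$-th set.*

*Proof.* In the $r$-th variable, the absolute values of the Lagrange basis polynomials sum to at most
$$(T_rq/\rho)^q\sum_{j=0}^q\frac1{j!\,(q-j)!}\le(2eT_r/\rho)^q.$$
Interpolating in each variable in turn gives the claim. ∎

**Lemma A.2.** *Let $y\in\mathcal X^\sigma$, and let $q$ be an integer with $1\le q\le W/(2\ell)$. Then $B(y)\cap\mathcal X^\sigma$ contains a product of arithmetic progressions, each with $q+1$ terms and difference at least $W/(4\ell q)$.*

*Proof.* Assume $y_1<\dots<y_\ell$. Put $\Delta=\lfloor W/(2\ell q)\rfloor$ and $s=q\Delta$. Then $\Delta\ge W/(4\ell q)$ and $\ell s\le W/2\le m-\ell$. Let $t_r=\min(y_r-r,\;m-\ell-\ell s)$, and take
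$$x_r\in\{r+t_r+(r-1)s+j\Delta:0\le j\le q\}.$$
For every such choice, the numbers $x_r-r$ are nondecreasing and lie in $[0,m-\ell]$. Moreover, $|x_r-y_r|\le\ell s\le L$. ∎

*Proof of Lemma 4.7.* Fix a chamber that meets $S$, and write $S^\sigma=S\cap\mathcal X^\sigma$.

**Local polynomials.** We claim that there is a positive integer $q=O(d+1)$ with the following property. For every $y\in S^\sigma$, some real polynomial $Q_y$ is within $\varepsilon/2$ of $h$ on $B(y)\cap\mathcal X^\sigma$ and satisfies
$$|Q_y(x)|\le\Lambda^{O(q)}\prod_r\Big(1+\frac{|x_r-y_r|}L\Big)^q\qquad\text{for all }x\in\mathbb R^\ell. \tag{6}$$

If $d+1\le W/(2\ell)$, take $q=d+1$ and the polynomial from Definition 4.5. It is bounded by $2$ on the grid of Lemma A.2, so Lemma A.1 gives (6).

Otherwise, take $q=3W\le6\ell(d+1)$. Enlarge each side of $B(y)$ to $q+1$ consecutive integers. On the resulting grid, interpolate the function that equals $h$ on $B(y)\cap\mathcal X^\sigma$ and is zero elsewhere. Lemma A.1 again gives (6).

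**Gluing.** For an integer $k\ge q+1$, let $\psi(t)$ be proportional to $\big(\sin(t/L)/(t/L)\big)^{2k}$, normalized so that $\sum_{t\in\mathbb Z}\psi(t)=1$. The normalizing sum is at least $1$, and $(\sin s/s)^2\le(1+s^2/3)^{-1}$ for all real $s$. Hence
$$0\le\psi(t)\le\big(1+t^2/(3L^2)\big)^{-k}.$$
Put $\Psi(t)=\prod_r\psi(t_r)$.

Let $Z$ be the set of $z\in\mathbb Z^\ell$ for which some $y(z)\in S^\sigma$ satisfies $\|z-y(z)\|_\infty\le L/2$. Then $|Z|\le(R+L)^\ell$. Define
$$F_z(x)=\Psi(x-z)\,Q_{y(z)}(x)\quad\text{for }z\in Z,$$
and $F_z=0$ for $z\notin Z$. By (6) and the inequality $1+|s|\le2(1+s^2/3)^{1/2}$, every real vector $t$ satisfies
$$\Psi(t)+|F_z(z+t)|\le\Lambda^{O(q)}\prod_r\Big(1+\frac{t_r^2}{3L^2}\Big)^{-(k-q)}. \tag{7}$$
The sum of the right-hand side over integer vectors with $\|t\|_\infty>L/2$ is at most $\Lambda^{O(q)}L^\ell(12/13)^{k-q-1}$. We choose
$$k=O\big(q\log\Lambda+\log(L/\varepsilon)\big)$$
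so that this is at most $\varepsilon/8$.

For $x\in S^\sigma$, we have
$$h(x)-\sum_zF_z(x)=\sum_{z\in\mathbb Z^\ell}\big(\Psi(x-z)h(x)-F_z(x)\big).$$
If $\|x-z\|_\infty\le L/2$, then $z\in Z$ and $x\in B(y(z))$. These terms contribute at most $\varepsilon/2$ in absolute value, and by (7) the others contribute at most $\varepsilon/8$. So $\sum_zF_z$ is within $5\varepsilon/8$ of $h$ on $S^\sigma$.

**The norm.** The Fourier transform of $\Psi$ is supported on $[-2k/L,2k/L]^\ell$. Translation and multiplication by a polynomial do not enlarge this support. By (7), $\int|F_z|\le\Lambda^{O(q)}L^\ell$. Fourier inversion therefore writes $F_z$ as an integral of waves $e^{\mathrm i\theta\cdot x}$ with $\|\theta\|_1\le2\ell k/L$, whose coefficients have total absolute mass at most $k^\ell\Lambda^{O(q)}$. By (5) and the triangle inequality,
$$\|\mathbf 1_\sigma F_z\|_{K_S}\le k^\ell\Lambda^{O(q)}(RL^2)^{\ell/2}e^{\pi\ell k}\le(L/\varepsilon)^{O(1)}\Lambda^{O(d)}.$$
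Let $w_S$ be the sum of the functions $\mathbf 1_\sigma F_z$ over all chambers and the corresponding points $z$. There are at most $\ell!\,(R+L)^\ell$ terms, so $w_S$ has both required properties. ∎

*Proof of Lemma 4.8.* Put $q=\lfloor\alpha d'\rfloor$, where $0<\alpha\le1/(6\ell^2)$ is a small constant chosen below. Then $q\le W/(2\ell)$. If $q\le\ell$, then $d'=O(1)$ and the zero polynomial suffices. So assume $q>\ell$.

Since $L\ge3$, we have $1/L\le1-\phi\le2/L$ and $\phi^L\ge1/8$. Consequently,
$$1-\phi^{m'}\le\min\big(1-8^{-3\ell},\;12\ell/\Lambda\big)\le\Lambda^{-\Omega(1)}. \tag{8}$$

**Truncation.** We use the notation of Section 3.2 for $m'$ candidates and the chamber of $y$, so $M=m'-\ell'$. At most $M$ blanks precede any tracked letter, which gives
$$0\le P_n(y)\le\frac{(\phi)_M}{(\phi)_{M-|n|}}\le(1-\phi^{m'})^{|n|}.$$
The middle bound and the inequalities $n_r+1\le M+r$ also give $\omega_nP_n(y)\le1$.

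Split the orthogonal expansion (4) as $y=y'+y''$, where $y'$ contains the terms with $|n|\le q-\ell$. By (8),
$$\frac{\langle y'',y''\rangle}{[m']_\phi!}=\sum_{|n|>q-\ell}\omega_nP_n(y)^2\le L^{O(1)}\Lambda^{-\Omega(q)}.$$
Define $Q(x)=\langle x,y'\rangle/[m']_\phi!$. The form is positive definite by Lemma 3.1, and the diagonal entries of $K'$ are at most $1$. So the Cauchy–Schwarz inequality gives, for $x$ in any chamber,
$$|Q(x)|\le1,\qquad|K'(x,y)-Q(x)|\le L^{O(1)}\Lambda^{-\Omega(q)}. \tag{9}$$

**The shape of $Q$.** The element $y'$ is a linear combination of words whose tracked letters all lie in the first $q$ positions. Fix the chamber of $x$, and consider the probability that (M1) generates such a word from $x$.

When $t$ letters remain, a tracked letter in current position $j$ is chosen with probability $\phi^{j-1}/[t]_\phi$. A blank between consecutive tracked letters in current positions $j<j'$ is chosen with probability $(\phi^j-\phi^{j'-1})/(1-\phi^t)$. For the outer gaps we put $j=0$ or $j'=t+1$. This expression vanishes when the gap is empty.

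For a fixed sequence of choices of letters and gaps, the current positions differ from the original ones by constants. Each step therefore contributes a factor that is affine in $\phi^{x_1},\dots,\phi^{x_{\ell'}}$. After $q$ steps only blanks remain. Hence, on the given chamber, $Q$ is a polynomial of total degree at most $q$ in these variables. We use this expression to extend $Q$ to complex $x$.

**Passing to polynomials in $x$.** Apply Lemma A.2 to the instance with $m'$ candidates. This is possible because $\min(L,m')\ge W$. Under $t\mapsto\phi^t$, the nodes of the resulting grid are at pairwise distance at least
$$\frac W{4\ell q}\,(1-\phi)\,\phi^{m'}=\Omega\Big(\frac1{\Lambda q}\Big).$$
For $x$ in the chamber and complex $s$ with $|s|\le\Lambda$, we have $|\phi^{sx_r}|\le\phi^{-6\ell L}\le8^{6\ell}$. By (9) and Lemma A.1, it follows that $|Q(sx)|\le\Lambda^{O(q)}$.

Write $Q(sx)=\sum_jQ_j(x)s^j$, where $Q_j$ is a real homogeneous polynomial of degree $j$. Cauchy's estimate gives $|Q_j(x)|\le\Lambda^{O(q)-j}$. So $\sum_{j\le d'}Q_j$ is within $\Lambda^{O(q)-d'}$ of $Q$ on the chamber. For sufficiently small $\alpha$, this is at most $\Lambda^{-d'/2}$. Together with (9), this proves the lemma. ∎
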